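\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\tL}{\tilde{L}}
\newcommand{\tK}{\tilde{K}}
\newenvironment{pf}{\par\noindent{\bf Proof}\ }{\hfill$\square$\par\medskip}

\title{\bf A Lifting Approach to the Comparison of Modular and
Monolithic Control of Discrete-Event Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the comparison theorems of Komenda, Lin, and
van Schuppen for supremal controllable, normal, and $L$-observable
sublanguages. For prefix-closed local plants and specifications, these
theorems state that modular synthesis is at least as permissive as
monolithic synthesis, provided the plants satisfy the corresponding global
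mutual condition. The proof lifts one word from a local alphabet to the
global one. It uses no automata and no earlier results, and it covers any
number of components. The analogous theorem for $K$-observability is shown
to be false, and two corrected versions are proved.
\end{abstract}

\section{Introduction}

A modular discrete-event system (DES) has a plant $L=L_1\|\cdots\|L_m$
whose size can be exponential in $m$. If the specification is a product
$K=K_1\|\cdots\|K_m$ too, it is natural to compute a supremal sublanguage
$K_i^\uparrow$ in each component, rather than $K^\uparrow$ in the whole
plant. No behavior is lost in this way exactly when
\begin{equation}\label{goal}
K^\uparrow\subseteq K_1^\uparrow\|\cdots\|K_m^\uparrow .
\end{equation}
Throughout, plants and specifications are prefix-closed, and the components
agree on which events are controllable and which are observable.

For controllability, Lee and Wong \cite{LW02} obtained (\ref{goal}) from
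mutual controllability of the plants. Komenda and van Schuppen
\cite{KvS07,KvS08} introduced mutual normality and treated normal
sublanguages by coalgebraic methods. Komenda, Lin, and van Schuppen
\cite{KLvS} placed such results in one framework and added relative
observability \cite{CZW15}. Their Theorem~7 reduces (\ref{goal}) to
monotonicity, exchangeability, and distributivity of the operation
$(.)^\uparrow$. This reduction is formal, and the work lies in verifying
its hypotheses for each property. Exchangeability is argued from automata
constructions of the supremal sublanguages, and distributivity from two
inclusions between suprema. The outcome is Theorems 14, 21, 27, and 29 of
\cite{KLvS}, on controllability, normality, $K$-observability, and
$L$-observability respectively.

Here Theorems 14, 21, and 29 are proved under their original hypotheses,
for every $m$, without these intermediate statements. We show that the
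projection of a global solution is a local solution. A word that the local
property forces into the projection is the image of a word forced by the
global property. The mutual condition puts the latter word in the plant,
and hence in the global solution. For each property it then remains only
to write down this word.

The closest earlier proofs are those of Komenda and Masopust, and the plan
of projecting a global solution appears there: see
\cite[Theorems 11 and 13]{KM19} for hierarchical control and
\cite[Lemma 2 and Theorem 3]{KM23} for modular control with normality.
They assume that suitable lifts exist inside the plant. This assumption,
called modified observation consistency, is undecidable in general
\cite{MKMJ26}. Their modular theorem also assumes that each $L_i$ is the
projection of $L$. We lift in the free monoid, where lifts always exist,
and make neither assumption. Example~\ref{exMOC} shows that the hypothesis
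of \cite[Theorem 29]{KLvS} does not imply modified observation
consistency. The description of control properties by operators on
languages is also not new; see, for instance, \cite{LS21}.

Two corrections to \cite{KLvS} are obtained on the way. Exchangeability
fails for $L$-observability, so Theorem~29, although true, is not an
instance of Theorem~7 as stated. Theorem~27 is false. We prove it with a
larger ambient language, and alternatively with an additional assumption
on the specifications.

Section 2 fixes notation. Section 3 contains the general argument, as well
as a one-line proof of Theorem~7 of \cite{KLvS}. The lifts for the three
properties are written down in Sections 4, 5, and 6.

\section{Preliminaries}

Let $A=A_1\cup\cdots\cup A_m$ be an alphabet with uncontrollable events
$A_u$ and observable events $A_o$. The natural projections
$P_i:A^*\to A_i^*$ and $O:A^*\to A_o^*$ erase the letters outside $A_i$
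and $A_o$ respectively. Clearly $P_iO=OP_i$. A language is {\em closed} if
it contains all prefixes of its words, and $\overline{M}$ is the set of
prefixes of words of $M$. Projections and inverse projections of closed
languages are closed.

We fix closed languages $K_i\subseteq L_i\subseteq A_i^*$, not necessarily
regular, and put
$$
\tK_i=P_i^{-1}(K_i),\quad \tL_i=P_i^{-1}(L_i),\quad
K=\|_{i}K_i=\bigcap_i\tK_i,\quad L=\|_iL_i=\bigcap_i\tL_i .
$$

The following definitions are those of \cite{KLvS}. Let
$X,M,C\subseteq A^*$ be closed, with no inclusion assumed among them. With
respect to $M$, the language $X$ is {\em controllable} if
$XA_u\cap M\subseteq X$, {\em normal} if $O^{-1}O(X)\cap M\subseteq X$,
and {\em $C$-observable} if, for all $w,w'\in A^*$ and $a\in A$,
$$
wa\in X,\ \ O(w)=O(w'),\ \ w'\in C,\ \ w'a\in M
\quad\Rightarrow\quad w'a\in X .
$$
For $C=M$ the premise $w'\in C$ is redundant.

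Let $F$ be an inclusion-preserving map on languages over $A$. Call $X$
{\em $F$-invariant} with respect to $M$ if $F(X)\cap M\subseteq X$.
Controllability, normality, and $M$-observability with respect to $M$ are
invariance under
\begin{align*}
F_c(X)&=XA_u,\\
F_n(X)&=O^{-1}O(X),\\
F_R(X)&=\{w'a:\ a\in A,\ wa\in X \mbox{ for some } w
          \mbox{ with } O(w)=O(w')\}.
\end{align*}
Let $K^{\uparrow F}=(K,L)^{\uparrow F}$ be the union of all closed
sublanguages of $K$ that are $F$-invariant with respect to $L$, and
likewise let $K_i^{\uparrow F}=(K_i,L_i)^{\uparrow F}$. The three maps
above commute with unions and give the supremal sublanguages
$(.)^{\uparrow c}$, $(.)^{\uparrow n}$, and $(.)^{\uparrow R}$ of
\cite{KLvS}. No separate local definitions are needed, since intersecting
with $L_i\subseteq A_i^*$ restricts $A_u$ to $A_u\cap A_i$ and $O$ to
$A_i^*$.

\section{Comparison of Monolithic and Modular Control}

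We use one property of the map $F$ and one property of the plants.

\begin{definition} (Liftability)
The map $F$ is {\em liftable} if, for every $i$ and every closed
$X\subseteq A^*$,
$$
F(P_i(X))\cap A_i^*\subseteq P_i(F(X)).
$$
\end{definition}

\begin{definition} (Mutual invariance)
The plants $L_1,\dots,L_m$ are {\em mutually $F$-invariant} if, for all
$i\neq j$,
\begin{equation}\label{mutual}
F(\tL_j)\cap\tL_i\subseteq\tL_j .
\end{equation}
\end{definition}

\begin{theorem} (Comparison)
\label{main}
If $F$ is liftable and the plants are mutually $F$-invariant, then
$$
K^{\uparrow F}\subseteq\|_{i=1}^mK_i^{\uparrow F}.
$$
\end{theorem}
\begin{pf}
Let $X\subseteq K$ be closed with $F(X)\cap L\subseteq X$, and fix $i$.
Take $v\in F(P_i(X))\cap L_i$. By liftability, $v=P_i(t)$ for some
$t\in F(X)$, and so $t\in\tL_i$. For $j\neq i$ we have $X\subseteq\tL_j$,
so (\ref{mutual}) gives $t\in\tL_j$. Hence $t\in F(X)\cap L\subseteq X$
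and $v\in P_i(X)$.

Thus the closed language $P_i(X)\subseteq K_i$ is $F$-invariant with
respect to $L_i$. It follows that $P_i(X)\subseteq K_i^{\uparrow F}$ for
every $i$, that is, $X\subseteq\|_iK_i^{\uparrow F}$.
\end{pf}

If $F$ and $F'$ satisfy both hypotheses, then so does
$X\mapsto F(X)\cup F'(X)$. The results below therefore also hold for
conjunctions of properties, such as controllability and normality, under
the conjunction of the mutual conditions.

Theorem~7 of \cite{KLvS} concerns an arbitrary operation $(.)^\Uparrow$,
which need not be a supremum. We do not use it, but we prove it for
completeness. The proof is the computation of \cite{KLvS}, shortened by
taking one component at a time.

\begin{proposition} (Comparison for an arbitrary operation)
\label{formal}
Let $m=2$ and let $(.,.)^\Uparrow$ preserve inclusion in its first
argument. Suppose that, for $\{i,j\}=\{1,2\}$,
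\begin{align*}
(\tK_i\cap\tL_j,L)^\Uparrow&\subseteq(\tK_i,\tL_i)^\Uparrow\cap\tL_j,\\
(\tK_i,\tL_i)^\Uparrow&\subseteq P_i^{-1}((K_i,L_i)^\Uparrow).
\end{align*}
Then $(K,L)^\Uparrow\subseteq(K_1,L_1)^\Uparrow\|(K_2,L_2)^\Uparrow$.
\end{proposition}
\begin{pf}
For $i=1,2$,
$(K,L)^\Uparrow\subseteq(\tK_i\cap\tL_j,L)^\Uparrow
\subseteq(\tK_i,\tL_i)^\Uparrow\subseteq P_i^{-1}((K_i,L_i)^\Uparrow)$.
\end{pf}

Distributivity and exchangeability in \cite{KLvS} are the two displayed
hypotheses with equality in place of inclusion. Hence
Proposition~\ref{formal} contains Theorem~7 of that paper.

\section{Local Computation of Supremal Controllable Sublanguages}

\begin{proposition} (Liftability of $F_c$)
\label{liftc}
The map $F_c$ is liftable.
\end{proposition}
\begin{pf}
A word of $F_c(P_i(X))\cap A_i^*$ has the form $P_i(s)u$ with $s\in X$ and
$u\in A_u\cap A_i$. It is the projection of $su\in F_c(X)$.
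\end{pf}

The plants are {\em globally mutually controllable} if
$\tL_j(A_u\cap A_j)\cap\tL_i\subseteq\tL_j$ for all $i\neq j$. For $m=2$
the next result is \cite[Theorem 14]{KLvS}.

\begin{theorem} (Comparison for $(.)^{\uparrow c}$)
If the plants are globally mutually controllable, then
$K^{\uparrow c}\subseteq\|_{i=1}^mK_i^{\uparrow c}$.
\end{theorem}
\begin{pf}
Appending a letter outside $A_j$ keeps a word in $\tL_j$, so the
hypothesis is (\ref{mutual}) for $F_c$. Apply Proposition~\ref{liftc} and
Theorem~\ref{main}.
\end{pf}

\section{Local Computation of Supremal Normal Sublanguages}

The lift for normality is the familiar merge of two words that agree on
their common alphabet.

\begin{proposition} (Liftability of $F_n$)
\label{liftn}
If $s\in A^*$, $v\in A_i^*$, and $O(v)=O(P_i(s))$, then some $t\in A^*$
satisfies $O(t)=O(s)$ and $P_i(t)=v$. In particular, $F_n$ is liftable.
\end{proposition}
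\begin{pf}
Let $O(v)=P_i(O(s))=a_1\cdots a_k$, with $a_1,\dots,a_k\in A_i\cap A_o$.
Write
$$
O(s)=x_0a_1x_1\cdots a_kx_k,\qquad v=y_0a_1y_1\cdots a_ky_k,
$$
where $x_\ell\in(A_o\setminus A_i)^*$ and $y_\ell\in(A_i\setminus A_o)^*$.
Take $t=x_0y_0a_1x_1y_1\cdots a_kx_ky_k$. If $s\in X$, then
$t\in F_n(X)$, which gives liftability.
\end{pf}

The plants are {\em globally mutually normal} if
$O^{-1}O(\tL_j)\cap\tL_i\subseteq\tL_j$ for all $i\neq j$. For $m=2$ the
next result is \cite[Theorem 21]{KLvS}.

\begin{theorem} (Comparison for $(.)^{\uparrow n}$)
If the plants are globally mutually normal, then
$K^{\uparrow n}\subseteq\|_{i=1}^mK_i^{\uparrow n}$.
\end{theorem}
\begin{pf}
The hypothesis is (\ref{mutual}) for $F_n$. Apply Proposition~\ref{liftn}
and Theorem~\ref{main}.
\end{pf}

\section{Local Computation of Supremal Relatively Observable Sublanguages}

We begin with the case in which the ambient language $C$ is the plant.

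\begin{proposition} (Liftability of $F_R$)
\label{liftR}
Let $X$ be closed, $a\in A_i$, $va\in P_i(X)$, $v'\in A_i^*$, and
$O(v)=O(v')$. Then there are $w,w'\in A^*$ with
$$
wa\in X,\qquad O(w')=O(w),\qquad P_i(w')=v'.
$$
In particular, $F_R$ is liftable.
\end{proposition}
\begin{pf}
Since $X$ is closed, a shortest word of $X$ with projection $va$ has the
form $wa$ with $P_i(w)=v$. Proposition~\ref{liftn}, applied to $w$ and
$v'$, gives $w'$. Every word of $F_R(P_i(X))\cap A_i^*$ is of the form
$v'a$ as in the statement, and it is the projection of $w'a\in F_R(X)$.
\end{pf}

For $m=2$ the next result is \cite[Theorem 29]{KLvS}.

\begin{theorem} (Comparison for $(.)^{\uparrow R}$)
\label{thmR}
If $\tL_j$ is $\tL_i$-observable with respect to $\tL_i$ for all
$i\neq j$, then $K^{\uparrow R}\subseteq\|_{i=1}^mK_i^{\uparrow R}$.
\end{theorem}
\begin{pf}
The hypothesis is (\ref{mutual}) for $F_R$. Apply Proposition~\ref{liftR}
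and Theorem~\ref{main}.
\end{pf}

This completes the proofs of the three comparison theorems. Two examples
relate the last of them to the earlier approaches.

\begin{example}
Let $A_1=\{\tau\}$, $A_2=A_o=\{b\}$, $L_1=\tau^*$, $K_1=\{\eps\}$, and
$K_2=L_2=b^*$. Then $L=\tL_1=\tL_2=A^*$, so Theorem~\ref{thmR} applies.
Moreover, $K=\tK_1=b^*$, $K_1^{\uparrow R}=\{\eps\}$, and
$K_2^{\uparrow R}=b^*$. An $L$-observable language containing $b$ also
contains $\tau b\notin K$. Therefore
$$
K^{\uparrow R}=(\tK_1,\tL_1)^{\uparrow R}=\{\eps\}\ \neq\
b^*=P_1^{-1}(K_1^{\uparrow R})=K_1^{\uparrow R}\|K_2^{\uparrow R}.
$$
So the exchangeability of $(.)^{\uparrow R}$ asserted in \cite{KLvS}
fails, and the inclusion in Theorem~\ref{thmR} can be strict.
\end{example}

The plant $L$ is {\em modified observation consistent} for $P_i$
\cite{KM19,KM23} if the word $t$ of Proposition~\ref{liftn} can be chosen
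in $L$ whenever $s\in L$ and $v\in P_i(L)$.

\begin{example}
\label{exMOC}
Let $A_1=\{a,\tau\}$, $A_2=\{a,b,\tau\}$, $A_o=\{a,b\}$, and
$$
L_2=\overline{\tau^*a\cup\tau^*b\tau^*a\tau^*},\qquad L_1=P_1(L_2).
$$
Then $L=L_2=\tL_2\subseteq\tL_1$. The words of $L_2$ that can be continued
in $L_2$ have observation $\eps$, $b$, or $ba$. All words with these
observations lie in $L_2$, and their sets of next events are
$\{a,b,\tau\}$, $\{a,\tau\}$, and $\{\tau\}$ respectively. Hence
$F_R(L_2)\subseteq L_2$, and the hypothesis of Theorem~\ref{thmR} holds.
However, for $s=a$ and $v=a\tau\in P_1(L)$ the only possible $t$ is
$a\tau\notin L$. So $L$ is not modified observation consistent for $P_1$.
\end{example}

We turn to the case in which the ambient language is the specification.
Let $K^{\uparrow r}=(K,L)^{\uparrow r}$ be the supremal closed sublanguage
of $K$ that is $K$-observable with respect to $L$, and let
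$K_i^{\uparrow r}=(K_i,L_i)^{\uparrow r}$. The plants are {\em globally
mutually $K$-observable} if $\tL_j$ is $\tK_i$-observable with respect to
$\tL_i$ for all $i\neq j$. According to \cite[Theorem 27]{KLvS}, this
implies $K^{\uparrow r}\subseteq K_1^{\uparrow r}\|K_2^{\uparrow r}$. The
implication fails, even for regular languages with $K_i=P_i(K)$.

\begin{example}
Take the alphabets of Example~\ref{exMOC}, and let
$$
L_i=A_i^*,\qquad K_1=\{a\}\cup\tau^*,\qquad K_2=\{\eps,a\}\cup b\tau^*.
$$
Then $K=K_2$ and $K_i=P_i(K)$. The plants are globally mutually
$K$-observable because $\tL_1=\tL_2=A^*$.

Distinct words of $K$ with the same observation both lie in $b\tau^*$, and
the set of events that continue such a word in $K$ is always $\{\tau\}$.
So $K$ is $K$-observable, and $a\in K=K^{\uparrow r}$. On the other hand,
since $\tau\in K_1$, a $K_1$-observable language containing $a$ also
contains $\tau a\notin K_1$. Hence $a\notin K_1^{\uparrow r}$, and
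$$
K^{\uparrow r}\not\subseteq K_1^{\uparrow r}\|K_2^{\uparrow r}.
$$
\end{example}

The faulty step is the monotonicity of $(.)^{\uparrow r}$ in
\cite[Corollary 9]{KLvS}. Enlarging the specification also enlarges the
ambient language, which makes relative observability harder to satisfy. In
the example, $K\subseteq\tK_1$ but $a\notin(\tK_1,L)^{\uparrow r}$. The
statement can be repaired in two ways. The first keeps its hypothesis, and
the second keeps its conclusion.

\begin{theorem} (Comparison for $(.)^{\uparrow r}$)
\label{thmr}
Let the plants be globally mutually $K$-observable, and put
$D=L\cap\bigcup_i\tK_i$.
\begin{enumerate}
\item Every closed $X\subseteq K$ that is $D$-observable with respect to
$L$ is contained in $\|_{i=1}^mK_i^{\uparrow r}$.
\item If in addition $O^{-1}O(\tK_j)\cap\tK_i\subseteq\tK_j$ for all
$i\neq j$, then $K^{\uparrow r}\subseteq\|_{i=1}^mK_i^{\uparrow r}$.
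\end{enumerate}
\end{theorem}
\begin{pf}
In the second case put $X=K^{\uparrow r}$. In both cases it suffices to
show that each $P_i(X)$ is $K_i$-observable with respect to $L_i$. Let
$va\in P_i(X)$, $O(v)=O(v')$, $v'\in K_i$, and $v'a\in L_i$, and take
$w,w'$ from Proposition~\ref{liftR}. Then $w'\in\tK_i$ and $w'a\in\tL_i$.
For $j\neq i$ we have $wa\in\tL_j$, so the mutual condition gives
$w'a\in\tL_j$. Hence $w'a\in L$ and $w'\in D$. In the second case,
$w\in X\subseteq\tK_j$ also gives $w'\in\tK_j$ for $j\neq i$, so
$w'\in K$. In either case relative observability of $X$ yields $w'a\in X$,
and therefore $v'a\in P_i(X)$.
\end{pf}

\section{Concluding remarks}

For prefix-closed languages, the comparison theorems of \cite{KLvS} for
controllability, normality, and $L$-observability follow from a single
argument. A locally forced word lifts to a globally forced word, and the
global mutual condition keeps the lift in the plant. No description of the
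supremal sublanguages is required. For $K$-observability the lift must
also respect the ambient language. The mutual condition on the plants does
not ensure this, and Theorem~\ref{thmr} gives two ways to do so. Marked
languages and nonblockingness have not been considered.

\begin{thebibliography}{9}

\bibitem{CZW15}
K. Cai, R. Zhang, and W. M. Wonham. Relative observability of
discrete-event systems and its supremal sublanguages. {\em IEEE Trans.
Automat. Control}, 60(3):659--670, 2015.

\bibitem{KLvS}
J. Komenda, F. Lin, and J. H. van Schuppen. A uniform approach to maximal
permissiveness in modular control of discrete-event systems.
arXiv:1903.04389, 2019.

\bibitem{KM19}
J. Komenda and T. Masopust. Conditions for hierarchical supervisory
control under partial observation. arXiv:1912.07309, 2019.

\bibitem{KM23}
J. Komenda and T. Masopust. Supervisory control of modular discrete-event
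systems under partial observation: Normality. arXiv:2302.10666, 2023.

\bibitem{KvS07}
J. Komenda and J. H. van Schuppen. Control of discrete-event systems with
modular or distributed structure. {\em Theoret. Comput. Sci.},
388:199--226, 2007.

\bibitem{KvS08}
J. Komenda and J. H. van Schuppen. Modular control of discrete-event
systems with coalgebra. {\em IEEE Trans. Automat. Control},
53(2):447--460, 2008.

\bibitem{LW02}
S.-H. Lee and K. C. Wong. Structural decentralised control of concurrent
discrete-event systems. {\em European J. Control}, 8(5):477--491, 2002.

\bibitem{LS21}
L. Lin and R. Su. A topological approach for computing supremal
sublanguages for some language equations in supervisory control theory.
arXiv:2111.13840, 2021.

\bibitem{MKMJ26}
S. Miao, J. Komenda, T. Masopust, and Y. Ji. Supervisory control under
partial observation: Where observation consistency becomes decidable.
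arXiv:2609.27899, 2026.

\end{thebibliography}

\end{document}
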